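# When Can Determinate Non-Definite Theories Be Learned with Inverse Entailment?

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a dichotomy for learning determinate clausal theories, not necessarily definite, from entailment. A class of theories is given by a fixed *declaration*, which lists for each clause the head literals that bind its variables and the calls it may make. A clause may have any number of further head literals. We bound by constants the arity, the term depth, the number of recursive calls, and the number of target atoms in the head of an example. The background theory is function-free and Horn, has boundedly many variables per clause, and does not call the target predicates.

If the call graph of the declaration avoids a pattern that we call a *fork*, then a bounded-order form of inverse entailment derives exactly the correct hypotheses, and the class is identifiable in polynomial time from improper equivalence queries. If there is a fork then, for suitable constants, no order is complete, and the class is not polynomially predictable provided that one-way functions exist.

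We also show that Cohen's theorem on properly learning one recursive determinate clause remains true with arbitrarily many determinate disjuncts in the head, for examples with one target atom in the head. The bottom set for this case is obtained from the dominators of a graph of goals.

## 1. Introduction

The aim of this paper is to find out which determinate non-definite hypotheses can be learned efficiently, and whether inverse entailment suffices to learn them. Inverse entailment [Muggleton, 1995] computes a bottom set from an example $E$ and a background theory $B$, and reads hypotheses off that set. Yamamoto [1997] proved that, for nontrivial $E$, it finds precisely the clauses that subsume $E$ relative to $B$. It can therefore miss a correct clause that has to be used more than once.

Cohen [1995a] showed that repeated use need not prevent efficient learning. One definite determinate clause of constant depth and arity, with a constant number of closed recursive calls, is identifiable in polynomial time. He also showed that several natural enlargements of this class are hard [Cohen, 1995b]. Yamamoto closed his paper by proposing to extend Cohen's positive result to non-definite hypotheses. The apparent obstacle is that recursion and disjunction together require reasoning by cases, so that even testing a hypothesis can be intractable.

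Our main result, Theorem 1, carries out this extension and locates its limit. It covers theories with a fixed number of clauses, mutual recursion, and heads of unbounded length. Each clause has designated head literals, its *anchors*, which determine all its variables. A *fork* is a cycle of calls on which some predicate has two anchors, or some call depends on two anchors.

* **Without a fork**, inverse entailment of bounded order is complete for logical implication, provided that the numbers of recursive calls and of goals in an example are bounded. The background may be any function-free clausal theory that does not call the target predicates. If it is Horn, and arity, depth and variables per background clause are bounded, then hypotheses can be tested and learned in polynomial time.
* **With a fork**, and for suitable fixed bounds, no order is complete. Prediction is then impossible in polynomial time if one-way functions exist.

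Head literals other than anchors play no part in the criterion, even if they contain a recursive predicate. Theorems 2 and 3 explain this, and give a proper learner, when there is one anchor per clause, one clause per target predicate and one goal per example. Theorem 4 shows, under a pseudorandomness assumption, that bounded order is also necessary for learning attribute conditions on a fixed clause under any background theory with a polynomial-time correctness test.

Complete hypothesis-finding procedures for full clausal logic are known [Yamamoto and Fronhöfer, 2000; Inoue, 2004; Yamamoto *et al.*, 2012], but they do not give polynomial learning bounds. The learnability results of [Džeroski *et al.*, 1992; Cohen, 1995a; Khardon, 1999] concern Horn hypotheses, and the last uses membership queries. De Raedt and Džeroski [1994] learn non-definite theories, but from interpretations and with clauses of bounded size. Linear disjunctive Datalog has tractable entailment in data complexity [Kaminski *et al.*, 2014], but our clauses need not be linear. We know of no earlier polynomial learnability theorem for non-definite recursive clauses of unbounded length in Cohen's model.

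Section 2 fixes the setting, and Section 3 states the main theorem. Section 4 proves its positive half. Section 5 compares it with the classical bottom set. Section 6 proves the negative results, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Terminology in logic

There are three kinds of predicate symbols: *target*, *base* and *table* predicates. Each table predicate $f^\circ$ is the graph of a partial function $f$, called a *selector*. A *fact* is a ground positive unit clause.

Terms in hypotheses are built from variables and selectors, possibly nullary. A clause with such terms abbreviates its function-free *flattening* [Rouveirol, 1994]: repeatedly replace an innermost term $f(\bar x)$ by a new variable $y$, and add the literal $\neg f^\circ(\bar x,y)$. This is a notation for the usual determinate clauses.

**Definition.** A *background theory* $B$ is a consistent function-free clausal theory in which target predicates occur only positively and table predicates occur only in facts. An *example* $E$ is a ground function-free clause in which table predicates occur only negatively. Its *goals* are the target atoms that occur in it positively. We write $\overline E$ for the conjunction of the complements of its literals. The table facts of $B\wedge\overline E$ must define partial functions.

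The *bottom set* $\mathrm{Bot}(E,B)$ consists of the ground literals $L$ such that $B\wedge\overline E\models\neg L$.

Let $U$ be the set of constants of $B\wedge\overline E$, with one added if there are none. Let $\theta$ map variables to $U$. The *value* $L\theta$ of a literal $L$ is obtained by evaluating its terms with the tables. If some term is undefined, the value is $\top$, which is always true. An *interpretation* is a set of ground atoms over $U$ whose table atoms are exactly the given facts.

**Lemma 1.** *Let $H$ be a set of clauses written with target predicates, base predicates and selectors. Then $B\wedge H\not\models E$ iff some interpretation satisfies $B\wedge\overline E$ and makes, for every clause of $H$ and every $\theta$, the value of some literal of that clause true.*

*Proof.* Apply Herbrand's theorem to the flattened theory. Outside the facts, table atoms occur only negatively, so a model remains a model when all other table atoms are made false. If some term of a clause is undefined under $\theta$, every extension of $\theta$ to the new variables satisfies one of the added literals. Otherwise exactly one extension falsifies them all, and it evaluates the terms. ∎

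We call such an interpretation a *countermodel* for $H$.

### 2.2. Declarations and hypotheses

**Definition.** A *declaration* $\Delta$ is a finite nonempty set of *shapes*. A shape $s$ consists of the following.

1. A finite nonempty set $I_s$ of *positions*, disjoint from those of other shapes. Position $i$ carries an *anchor* $p_i(\bar x_i)$. Here $p_i$ is a target predicate of positive arity, and $\bar x_i$ is a tuple of distinct variables not used at other positions.
2. A set of *call types* $(q,X)$, where $q$ is a target predicate and $\emptyset\ne X\subseteq I_s$. A type is *private to $i$* if $X=\{i\}$, and *joint* if $|X|\ge2$.

The target predicates are those that occur in anchors.

**Definition.** A *clause of shape $s$* is the disjunction of the anchors of $s$ and finitely many *optional literals*, whose variables all occur in these anchors. An optional literal is

1. a base literal of either sign,
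2. a positive target literal, or
3. a *call* $\neg q(\bar t)$ of a type $(q,X)$ of $s$, which uses only variables of the positions in $X$.

A *hypothesis* has one clause of each shape.

We tag each optional literal with its shape, and each call with its type. We then identify a hypothesis with its set of optional literals. Thus $K\subseteq H$ implies $K\models H$. A known rule that calls target predicates can be included by giving it a shape.

A hypothesis $H$ is *correct* for $E$ if $B\wedge H\models E$. The usual further requirement that $B\wedge H$ be consistent always holds here, since all target atoms can be made true.

An *instance* of a shape is a substitution $\theta$ of constants for its variables. Its anchors are the atoms $p_i(\bar x_i)\theta$. If $L$ uses only the variables of one position, whose anchor under $\theta$ is $A$, we also write $L[A]$ for $L\theta$.

**Definition.** The *call graph* of $\Delta$ has the target predicates as vertices. It has an edge $p_i\to q$ for each call type $(q,X)$ and each $i\in X$. A call is *recursive* if an edge of its type lies on a cycle, where loops count as cycles. The declaration has a *fork* if some cycle

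1. passes through a predicate that is anchored at two different positions, or
2. uses an edge of a joint type.

**Example 1.** Take one shape with one anchor $p(\bar x)$ and a private call type to $p$. There is no fork. Up to flattening and the use of an equality predicate, the definite clauses of this shape are the closed recursive determinate clauses of [Cohen, 1995a]. The shape also admits

$$p(x),\,p(g_1(x)),\ldots,p(g_m(x)),\,\mathrm{faulty}(x)\leftarrow p(f_1(x)),\,p(f_2(x)),\,\mathrm{powered}(x).$$

Among clauses with two anchors, $p(x),q(y)\leftarrow p(f(x)),q(g(y)),r(x,y)$ can be declared without a fork, where $r$ is a base predicate. The clauses $p(x),q(y)\leftarrow p(f(x,y))$ and $p(x),p(y)\leftarrow p(f(x))$ produce forks.

### 2.3. The learning problem

Fix $\Delta$ and constants $k,d,c$. In the problem $\mathrm{Learn}(\Delta,k,d,c)$:

* hypotheses have at most $k$ recursive calls, and examples have at most $d$ goals;
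* arities and the depth of terms are at most $c$;
* $B$ is a Horn theory with at most $c$ variables per clause.

The learner is given $B$ and a list of $n$ base predicates and selectors. The set $\Lambda$ of available optional literals then has size polynomial in $n$. An example is labelled positive iff the unknown hypothesis is correct for it.

An *equivalence query* proposes a classifier that can be evaluated in polynomial time. It receives either confirmation or a counterexample. The query is *proper* if the classifier is a hypothesis of the class. Running time is measured in $n$, the size of $B$ and the size of the longest counterexample.

*Polynomial predictability* is polynomial-time PAC learnability with arbitrary efficiently evaluable classifiers. It follows from polynomial-time identification by equivalence queries [Angluin, 1988].

## 3. Inverse Entailment of Bounded Order

Once a substitution is chosen, ordinary inverse entailment checks the literals of a hypothesis one at a time. We allow it to check $w$ at a time.

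**Definition.** The *bottom set of order $w$* is the set of hypotheses

$$\mathrm{Bot}_w(E,B)=\{K \mid |K|\le w \text{ and } B\wedge K\models E\}.$$

A hypothesis $H$ is *derived by inverse entailment of order $w$* if every $K\subseteq H$ with $|K|\le w$ belongs to $\mathrm{Bot}_w(E,B)$.

**Definition.** Order $w$ is *complete for $(\Delta,k,d)$* if, for every background theory and every example with at most $d$ goals, a hypothesis with at most $k$ recursive calls is derived iff it is correct.

As in [Yamamoto, 1997], completeness includes correctness of the rule. Here that is the substantial direction, since every correct hypothesis is derived at every order.

**Theorem 1.** *Let $\Delta$ be a declaration.*

1. *Suppose that $\Delta$ has no fork. For all $k,d$, some order $w$ is complete for $(\Delta,k,d)$. For all $k,d,c$, correctness in $\mathrm{Learn}(\Delta,k,d,c)$ is decidable in polynomial time, and the class is identifiable in polynomial time from equivalence queries, which need not be proper.*
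2. *Suppose that $\Delta$ has a fork. Then there are $k,d,c$ such that no order is complete for $(\Delta,k,d)$ and, if one-way functions exist, $\mathrm{Learn}(\Delta,k,d,c)$ is not polynomially predictable. Both statements hold with the empty background theory.*

## 4. Completeness without Forks

Throughout this section $\Delta$ has no fork, so every recursive call is private. Write $A\to A'$ if $H$ has a recursive call $L$, private to a position with the predicate of $A$, such that $L[A]=\neg A'$. That predicate lies on a cycle and so has only one position. This gives the following property.

(∗) If $A\to A'$, then every instance having $A$ as an anchor contains a recursive call with value $\neg A'$.

We show that a countermodel can be chosen in which anchors and recursive calls satisfy all but boundedly many instances. The count is related in spirit to deficiency arguments for satisfiability [Fleischner *et al.*, 2002]. The absence of forks resembles the criterion for finite ambiguity of automata [Weber and Seidl, 1991].

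**Definition.** For a set $T$ of ground target atoms, a *$T$-instance* is an instance whose anchors all lie in $T$. A *certificate* for $H$ is a triple $(M,T,\lambda)$, where $M$ is an interpretation and $\lambda$ assigns to each $T$-instance $\theta$ a literal $\lambda(\theta)\in H$ of the same shape. It must satisfy:

* **(C1)** $M$ satisfies $B\wedge\overline E$ and all the values $\lambda(\theta)\theta$.
* **(C2)** If a target atom $A$ is false in $M$, then $A\in T$, or $A\to A'$ for some $A'$ false in $M$.

**Lemma 2.** *Let $(M,T,\lambda)$ be a certificate for $H$. Let $K$ consist of the recursive calls of $H$ and the literals $\lambda(\theta)$. Then $M$ is a countermodel for $K$, and hence for $H$.*

*Proof.* Consider an instance whose anchors are all false in $M$. If it is a $T$-instance, (C1) satisfies it. Otherwise one of its anchors is outside $T$, and (C2) together with (∗) satisfies it. ∎

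**Lemma 3.** *For every $d$ there is a number $t$, depending only on $\Delta$ and $d$, with the following property. If $E$ has at most $d$ goals and $B\wedge H\not\models E$, then $H$ has a certificate with $|T|\le t$.*

*Proof.* Take a countermodel $M_0$, and let $F_0$ be its set of false target atoms. For $A\in F_0$, choose $\sigma(A)\in F_0$ with $A\to\sigma(A)$ if there is such an atom. If there is none, call $A$ *terminal*.

Order the literals of $H$. For an instance $\theta$ whose anchors are all terminal, let $\lambda(\theta)$ be the first literal of $H$ of that shape whose value is true in $M_0$. It exists because the anchors are false. If it is a call with value $\neg A'$, say that $\theta$ *opens* $A'$. Then $A'\in F_0$. The call is not recursive, because the anchors are terminal.

If this call has type $(q,X)$, then $A'$ is determined by the type and by the anchors at the positions in $X$. Indeed, $\lambda(\theta)$ is the first call of that type with a true value, and the values of all such calls depend only on those anchors.

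Let $F\subseteq F_0$ be the least set that

1. contains the goals,
2. is closed under $\sigma$, and
3. contains every atom opened by an instance whose anchors are terminal atoms of $F$.

Let $T$ be the set of terminal atoms of $F$. Obtain $M$ from $M_0$ by making all target atoms outside $F$ true.

The interpretation $M$ satisfies $B$, because target predicates occur there only positively. It satisfies $\overline E$, because the goals remain false. Let $\theta$ be a $T$-instance. If $\lambda(\theta)\theta$ is $\top$, a base literal or a positive target literal, it remains true. If it is a negative target literal, it remains true by condition 3. This proves (C1), and condition 2 gives (C2).

It remains to bound $|T|$. List the strongly connected components of the call graph as $C_1,\ldots,C_m$, so that no edge leads to an earlier component. Let $t_h$ count the atoms of $T$ whose predicates lie in $C_1\cup\cdots\cup C_h$. Let $\gamma$ be the number of call types, and let $r=\max_s|I_s|$.

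Call an atom an *entry* if it is put into $F$ by condition 1 or 3. Every atom of $F$ is reached from an entry by iterating $\sigma$, and this iteration stays inside one component. Since $\sigma$ is a partial function, each entry leads to at most one terminal atom.

An opened entry in $C_h$ comes from a non-recursive type $(q,X)$ with $q\in C_h$. No edge $p_i\to q$ with $i\in X$ lies on a cycle, so all these $p_i$ belong to earlier components. The entry is therefore determined by its type and at most $r$ of the atoms counted by $t_{h-1}$. Hence

$$t_0=0,\qquad t_h\le t_{h-1}+d+\gamma\,t_{h-1}^{\,r}.$$

This bounds $|T|=t_m$ in terms of $\Delta$ and $d$. ∎

**Lemma 4.** *In $\mathrm{Learn}(\Delta,k,d,c)$, whether $B\wedge H\models E$ is decidable in polynomial time.*

*Proof.* By Lemmas 2 and 3, it suffices to search for a certificate with $|T|\le t$. There are polynomially many ground atoms, and at most $|\Delta|t^r$ $T$-instances. We can therefore try every pair $(T,\lambda)$.

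Let $V$ be the conjunction of the values $\lambda(\theta)\theta$. Discard the pair if the Horn theory $B\wedge\overline E\wedge V$ is unsatisfiable. Otherwise compute its least model $N$. By repeated deletion, compute the largest set $Z$ of target atoms outside $N$ such that each $A\in Z$ lies in $T$ or satisfies $A\to A'$ for some $A'\in Z$. Accept the pair if $Z$ contains every target atom that occurs negatively in $\overline E\wedge V$. These steps take polynomial time, since $B$ has polynomially many ground instances.

If the pair is accepted, add to $N$ all target atoms outside $Z$. The result still satisfies $B$. It satisfies $\overline E\wedge V$ by the acceptance test, and (C2) by the choice of $Z$. So we have a certificate.

Conversely, let $(M,T,\lambda)$ be a certificate. Then $N$ exists and $N\subseteq M$. By (C2) and the maximality of $Z$, all false target atoms of $M$ lie in $Z$. By (C1), the pair is accepted. ∎

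*Proof of Theorem 1, part 1.* Put $w=k+|\Delta|t^r$. By Lemmas 2 and 3, every incorrect $H$ contains an incorrect $K$ with $|K|\le w$. Thus order $w$ is complete. This step uses neither the Horn condition nor the bound $c$.

For learning we use the elimination method by which $k$-term DNF is learned as $k$-CNF [Valiant, 1984; Pitt and Valiant, 1988]. Start with the family $\mathcal V$ of all $K\subseteq\Lambda$ with $|K|\le w$. Propose the classifier that accepts $E$ iff $\mathcal V\subseteq\mathrm{Bot}_w(E,B)$. By Lemma 4 it can be evaluated in polynomial time. On a positive counterexample $E$, replace $\mathcal V$ by $\mathcal V\cap\mathrm{Bot}_w(E,B)$.

No subset of the unknown hypothesis is ever removed. By completeness, the classifier therefore rejects every negative example. So every counterexample is positive and removes a member of $\mathcal V$. There are at most $(|\Lambda|+1)^w$ counterexamples. ∎

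## 5. Comparison with the Classical Bottom Set

Call a declaration *simple* if every shape has one position and different shapes have different anchor predicates. A simple declaration has no fork, and each ground target atom is the anchor of exactly one instance.

In this section $\Delta$ is simple, and target predicates occur in $B$ only in facts. Let $E$ have exactly one goal $g$, and let $B\not\models E$. Write a hypothesis as $R\cup S$, where $R$ is its set of calls and $S$ contains its other optional literals.

**Definition.** Draw an edge from $A$ to $A'$ if a call $L\in R$ of the shape of $A$ has $L[A]=\neg A'$, and $A'$ is not a fact of $B\wedge\overline E$. The *goal graph* is the part reachable from $g$. The set $R$ is *admissible* if this graph is acyclic and no call of $R$ has value $\top$ at a vertex of its shape.

An atom *dominates* a vertex $A$ if it lies on every path from $g$ to $A$, endpoints included.

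**Definition.** The set $\mathrm{Bot}^*(E,B,R)$ consists of the optional literals $L$, other than calls, such that at every vertex $A$ of the shape of $L$, the value $L[A]$ is

1. a base literal in $\mathrm{Bot}(E,B)$, or
2. a target atom that dominates $A$.

The second case corresponds to cancellation against an ancestor in model elimination [Loveland, 1968].

**Theorem 2.** *Under the assumptions of this section, $R\cup S$ is correct for $E$ iff $R$ is admissible and $S\subseteq\mathrm{Bot}^*(E,B,R)$. The theory $B$ need not be Horn.*

*Proof.* Suppose that the conditions hold and that $M$ is a countermodel. The atom $g$ is false in $M$. Consider any path of false atoms from $g$ to a vertex $A$. Some optional literal has a true value at $A$. It cannot belong to $S$, because literals of $\mathrm{Bot}(E,B)$ are false in $M$ and dominators of $A$ lie on the path. So it is a call with value $\neg A'$, where $A'$ is false and hence not a fact. The path can therefore always be extended. This is impossible in a finite acyclic graph.

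Now suppose that the conditions fail. If the graph has a cycle, let $P$ consist of that cycle and a path from $g$ to it. Otherwise there are a vertex $A$ and a literal $L\in R\cup S$ such that $L[A]$ is

1. $\top$,
2. a base literal outside $\mathrm{Bot}(E,B)$, or
3. a target atom that does not dominate $A$.

Let $P$ then be a path from $g$ to $A$, chosen in case 3 to avoid $L[A]$.

Take a model of $B\wedge\overline E$, chosen in case 2 to satisfy $L[A]$. Change it so that the false target atoms are exactly those in $P$. It remains a model of $B\wedge\overline E$, since $P$ contains $g$ and contains no fact. An instance whose anchor is outside $P$ is satisfied by that anchor. An instance whose anchor has a successor in $P$ is satisfied by a call. The only other possible instance is the one at $A$, which $L$ satisfies. So we have a countermodel. ∎

If $R$ is empty, the goal graph is the single vertex $g$, and the test is membership in the classical bottom set.

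**Example 2.** Yamamoto [1997] showed that inverse entailment misses the clause $odd(s(y))\leftarrow even(y)$ for the example $odd(s(s(s(0))))$. With a predecessor selector, this clause and his background rule become

$$odd(x)\leftarrow even(pre(x)),\qquad even(x)\leftarrow odd(pre(x)).$$

Given the fact $even(0)$, the goal graph of $odd(3)$ is the path $odd(3),even(2),odd(1)$. The calls are admissible, so Theorem 2 yields this hypothesis.

**Example 3.** Consider $p(x),p(b(x))\leftarrow p(l(x)),p(r(x))$, with the fact $p(0)$ and the goal $p(1)$. Let $l(1)=2$ and $r(1)=3$. Let both $l$ and $r$ map $2$ and $3$ to $4$, and map $4$ to $0$. Let $b$ map $1,2,3$ to $1$. The goal graph is a diamond. The clause is correct if $b(4)=1$. It is incorrect if $b(4)=2$, because the path through $p(3)$ avoids $p(2)$.

**Theorem 3.** *Let $\Delta$ be simple. Restrict $\mathrm{Learn}(\Delta,k,1,c)$ to hypotheses with at most $k$ calls in all, and to background theories in which target predicates occur only in facts. The resulting class is identifiable in polynomial time from proper equivalence queries.*

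*Proof.* We follow the scheme of [Cohen, 1995a], with $\mathrm{Bot}^*$ in place of forced simulation. All hypotheses agree on examples that have no goal or follow from $B$, so these are never counterexamples. For other examples, admissibility and $\mathrm{Bot}^*$ are computed by graph reachability and Horn satisfiability.

Try each set $R$ of at most $k$ calls in turn. Start with $S$ equal to all literals of $\Lambda$ other than calls, and propose $R\cup S$. Abandon $R$ if the counterexample $E$ is negative or $R$ is not admissible for it. Otherwise replace $S$ by $S\cap\mathrm{Bot}^*(E,B,R)$ and repeat.

By Theorem 2 each replacement shrinks $S$, so each $R$ costs at most $|\Lambda|+1$ queries. When $R$ is the set of calls of the unknown hypothesis $H$, Theorem 2 shows that $R$ is admissible for every positive counterexample and that $H\subseteq R\cup S$ throughout. No negative counterexample can then occur. This $R$ is never abandoned, so the learner succeeds within $(|\Lambda|+1)^{k+1}$ queries. ∎

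For the first declaration of Example 1, this is Cohen's theorem with arbitrarily many disjuncts added to the head.

## 6. Incompleteness and Hardness

### 6.1. Declarations with a fork

We show that a fork lets a bounded number of goals activate arbitrarily many independent instances of one clause.

Take a cycle of length $\ell$ that witnesses the fork. Its edge number $h$, for $0\le h<\ell$, comes from a type $(q_h,X_h)$ and a position $i_h\in X_h$. We have $q_h=p_{i_{h+1}}$, with indices taken modulo $\ell$. After rotating the cycle, we are in one of two cases.

* **(A)** There is a position $j\ne i_0$ with $p_j=p_{i_0}$.
* **(B)** We have $|X_0|\ge2$. In this case put $j=i_0$.

Let $s^*$ be the shape of $j$. Write $q\langle u\rangle$ for $q(u,\ldots,u)$, and $\bar x_X$ for the variables of the positions in $X$. Define a hypothesis $H_0$ as follows.

* Each shape $s$ has the base literal $\neg on_s(\bar x_{I_s})$.
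* For each $h$, the shape of $i_h$ has the call $\neg q_h\langle f_h(\bar x_{X_h})\rangle$, where $f_h$ is a new selector.

Given $m\ge1$, take constants $0,1,\ldots,m\ell,z,z',\star$. The following instances give one constant to all the variables of each position.

* For $0\le\nu<m\ell$, the instance $\alpha_\nu$ has $\nu$ at position $i_{\nu\bmod\ell}$, and $z$ at the other positions of that shape.
* For $0\le u<m$, the instance $\beta_u$ has $u\ell$ at position $j$, and $z'$ at the other positions of $s^*$.

These instances are distinct. An equality $\alpha_\nu=\beta_u$ would force $\nu=u\ell$ and $j=i_0$. That is case (B), where a second position distinguishes $z$ from $z'$.

We now define an example $E$. Its goals are $p_{i_0}\langle0\rangle$ and, if some shape has several positions, the atoms $p\langle z\rangle$ and $p\langle z'\rangle$ for all target predicates $p$. The facts of $\overline E$ are:

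1. $p\langle\star\rangle$ for all target predicates $p$;
2. the $on_s$ atoms of the instances $\alpha_\nu$ and $\beta_u$;
3. tables in which $f_h$ maps $\bar x_{X_h}\alpha_\nu$ to $\nu+1$ when $\nu\equiv h\pmod\ell$, and maps every other tuple to $\star$.

At $\alpha_\nu$, the call numbered $h=\nu\bmod\ell$ has value $\neg q_h\langle\nu+1\rangle$. Every other call at $\alpha_\nu$ selects $\star$, because $\nu$ is the only integer in that instance. Every call at $\beta_u$ also selects $\star$. Otherwise we would have $h=0$ and $j=i_0$, and then a second position in $X_0$ would carry $z'$ rather than $z$.

**Lemma 5.** *Let $D$ be a set of base literals of shape $s^*$, written with new predicates and selectors. Extend $\overline E$ by tables and ground literals for the new symbols, so that it contains the complement of the value of each literal of $D$ at each $\alpha_\nu$ of shape $s^*$. Then $H_0\cup D\models E$ iff $\overline E$ together with the $m$ clauses $\bigvee_{L\in D}L\beta_u$ is unsatisfiable.*

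*Proof.* In a countermodel, each atom $p_{i_{\nu\bmod\ell}}\langle\nu\rangle$ is false, by induction on $\nu$. For $\nu=0$ it is a goal. If it is false for some $\nu<m\ell$, then all literals at $\alpha_\nu$ are false except possibly the call that selects $\nu+1$, so that call is true. Consequently the anchors at each $\beta_u$ are false. So are the literals of $H_0$ there. Some literal of $D$ must therefore be true at each $\beta_u$.

Conversely, take a model of $\overline E$ and the $m$ clauses. Among the target atoms, make exactly the goals and the atoms $p_{i_{\nu\bmod\ell}}\langle\nu\rangle$, $0\le\nu\le m\ell$, false. Make $on_s$ true only at its facts. Each $\alpha_\nu$ is then satisfied by a call, each $\beta_u$ by $D$, and every other instance by $\neg on_s$. ∎

The number of calls, the number of goals and the arities in this construction do not depend on $m$. The example has size polynomial in $m$.

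*Proof of Theorem 1, part 2.* Write $\bar x$ for the variables of $s^*$. Take base predicates $a_v$ indexed by a finite set $J$. For $S\subseteq J$ put $D_S=\{\neg a_v(\bar x)\mid v\in S\}$. Given sets $Y_u\subseteq J$, make $a_v$ a fact at every $\alpha_\nu$ of shape $s^*$, and at $\beta_u$ when $v\in Y_u$. Lemma 5 gives

$$H_0\cup D_S\models E\quad\text{iff}\quad S\subseteq Y_u\text{ for some }u.\tag{1}$$

Take $J=\{0,\ldots,m-1\}$ and $Y_u=J\setminus\{u\}$. The hypothesis $H_0\cup D_J$ is incorrect. Each of its subsets with fewer than $m$ literals lies in some $H_0\cup D_{J\setminus\{u\}}$, and is therefore correct. Since $m$ is arbitrary, no order is complete.

For hardness we let the example encode a circuit and the hypothesis encode its input. This gives a prediction-preserving reduction in the sense of [Pitt and Warmuth, 1990]. Add to $D_S$ the three base literals

$$val(o(\bar x)),\qquad\neg val(o_1(\bar x)),\qquad\neg val(o_2(\bar x)).$$

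Let $\varphi(y_1,\ldots,y_\kappa)$ be a circuit with binary AND and OR gates, whose input wires test conditions $y_i=b$. Use its wires as new constants, together with a further constant $tt$. Let $out$ be the output wire, and put $val(tt)$ and $\neg val(out)$ into $\overline E$. At the instances $\alpha_\nu$ of shape $s^*$, let $o$ select $out$ and let $o_1,o_2$ select $tt$. The condition of Lemma 5 then holds.

At each $\beta_u$ the tables can specify any rule $val(e)\leftarrow val(e_1),val(e_2)$. This rule is *in force* if $S\subseteq Y_u$. Otherwise the clause at $\beta_u$ can be satisfied by making some $a_v$ false there. By Lemma 5, the hypothesis is correct iff the rules in force derive $val(out)$ from $val(tt)$.

Take $J=\{1,\ldots,\kappa\}\times\{0,1\}$, and represent $y\in\{0,1\}^\kappa$ by $S_y=\{(i,y_i)\mid 1\le i\le\kappa\}$. Use the following rules, one for each $u$.

* An input wire $e$ testing $y_i=b$ has the rule $val(e)\leftarrow val(tt),val(tt)$, with $Y_u=J\setminus\{(i,1-b)\}$. This rule is in force iff $y_i=b$.
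* An AND gate has one rule, with its two inputs in the body. An OR gate has two rules, one for each input. These rules have $Y_u=J$.

The hypothesis for $y$ is now correct for the example for $\varphi$ iff $\varphi(y)=1$. The hypothesis does not depend on $\varphi$. The example is computed from $\varphi$ alone, in polynomial time.

If one-way functions exist, there is a polynomial-time computable pseudorandom function family $G_y:\{0,1\}^\kappa\to\{0,1\}$ [Goldreich *et al.*, 1986; Håstad *et al.*, 1999]. Map $x$ to the example for a circuit computing $y\mapsto G_y(x)$. A polynomial predictor would then predict $G_y(x)$ at a fresh uniform $x$ with probability at least $3/4$, from polynomially many random labelled points. This would distinguish $G_y$ from a random function, a contradiction. ∎

The same criterion governs definite programs.

**Corollary 1.** *Assume that DNF is not polynomially predictable, and let every shape of $\Delta$ have one position. Restrict $\mathrm{Learn}(\Delta,k,1,c)$ to definite hypotheses and definite examples. The restricted problem is polynomially predictable for all $k,c$ iff $\Delta$ has no fork.*

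*Proof.* Without a fork, apply Theorem 1. With a fork, the hypotheses and examples in (1) are definite, and we use the standard encoding of DNF by multiple instances (compare [Auer *et al.*, 1998]). Index the terms of the formula by $u$. Let $J$ consist of all pairs $(u,l)$ with $l$ a Boolean literal, and let $S$ contain the pairs for which $l$ occurs in term $u$. Given an assignment, obtain $Y_u$ from $J$ by deleting the pairs $(u,l)$ with $l$ false. Then $S\subseteq Y_u$ iff term $u$ is true. ∎

The two-clause programs shown to be DNF-hard in [Cohen, 1995b] have forks of type (A).

### 6.2. Arbitrary background theories

The link between bounded order and learnability extends beyond declarations. Let $B$ now be any clausal theory, $C$ any clause with variables $\bar x$, and $\mathcal E$ any decidable set of ground clauses. Function symbols are allowed. For new predicates $a_1,\ldots,a_n$, consider the hypotheses

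$$H_S=C\vee\bigvee_{v\in S}\neg a_v(\bar x).$$

The examples are the members of $\mathcal E$ with any negative ground $a_v$-literals added. Call $H_S$ correct if $B\wedge H_S\models E$. Define order $w$ as in Section 3, with the $\neg a_v(\bar x)$ as optional literals.

We use the *local pseudorandom generator assumption*: for every $s>1$ there is a predicate of constant arity for which Goldreich's generator, on a random hypergraph with $n$ inputs and $n^s$ outputs, cannot be distinguished from uniform in polynomial time with advantage above $1/3$. Under this assumption, for every $q(n)\to\infty$, DNF with $n$ variables and $q(n)$ terms is not polynomially predictable [Daniely and Vardi, 2021, Theorem 3.1].

**Theorem 4.** *Suppose that correctness of $H_S$ is decidable in polynomial time, and that the local pseudorandom generator assumption holds. The hypotheses $H_S$ are polynomially predictable iff some order $w$, independent of $n$, derives exactly the correct ones for every example.*

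*Proof.* If there is such an order, the learner of Section 4 applies unchanged.

Suppose that there is none. For an example $E$, let $W_v$ be the set of tuples at which $a_v$ is a fact of $\overline E$. For nonempty $S$, Herbrand's theorem shows that $H_S$ acts exactly as the instances of $C$ at the tuples in $\bigcap_{v\in S}W_v$. So, for a fixed member of $\mathcal E$, correctness is a monotone function of this intersection.

Taking minimal incorrect sets gives pairs $(E,S)$, with $|S|\ge2$ arbitrarily large, such that $H_S$ is incorrect and every $H_{S\setminus\{v\}}$ with $v\in S$ is correct. Run an exhaustive search for such pairs for $n$ steps. Keep a pair with the largest $S$ found, and put $q(n)=|S|$. Then $q(n)\to\infty$.

Put $W=\bigcup_{v\in S}W_v$, and index the terms of a $q(n)$-term DNF by $S$. Given an assignment, replace the attribute literals of $E$ as follows. One new attribute holds on $W$. For each $v\in S$ and each Boolean literal $l$, a new attribute $(v,l)$ holds on $W$ if $l$ is true, and on $W_v$ otherwise.

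Let the hypothesis use the first new attribute and those $(v,l)$ for which $l$ occurs in term $v$. The resulting intersection is that of $W$ and the sets $W_v$ of the false terms. Hence the hypothesis is correct iff some term is true. This reduction runs in polynomial time, so a polynomial predictor would contradict the cited theorem. ∎

## 7. Concluding Remarks

Under the bounds of Section 2.3, and assuming one-way functions, three properties of a declaration coincide: it has no fork; inverse entailment is complete at some order for every choice of $k,d$; and its classes are polynomially predictable for every choice of $k,d,c$. Determinate disjuncts do not affect any of them.

Neither $k$ nor $d$ can simply be left unbounded. Cohen [1995b] proved cryptographic hardness for one determinate clause with unboundedly many recursive calls. With unboundedly many goals, the circuit reduction applies to every declaration: choose any position $j$, omit the calls and the $\alpha_\nu$, and make the anchors of the $\beta_u$ goals.

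Theorem 1 classifies declarations. A declaration with a fork may still be learnable on a restricted family of examples. We have not determined the least complete order, and we have proved proper learnability only in the setting of Theorem 3. Both questions remain open for general fork-free declarations.
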